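# The Price of Sharing Shifted Linear Solves among Lyapunov and Sylvester Equations: Sharp Lower Bounds and Optimal Pole Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

The unified ADI (UADI) framework of Zulfiqar, Huang, Song, and Gao extracts the solutions of many matrix equations from the shifted linear solves for two Lyapunov equations. This paper determines the cost of such sharing for the core of the framework: the two Lyapunov equations and the Sylvester equation that couples them. We show that, for all stable systems with $m$-column right-hand side factors and for all shifts, $k$ UADI iterations approximate the joint Gramian by a matrix with at most $km$ positive eigenvalues. This gives an error floor that no shift strategy can cross. For dissipative systems with $m=1$, we also show that two shift lists can be replaced by one common list of the same length while the largest residual at most doubles.

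We then fix spectral sets for the coefficient matrices and let the tolerance tend to zero. We find the leading term of the worst-case cost, both for UADI and for the best adaptive randomized algorithm that accesses the matrices through solves and products. The optimum is attained by a different choice of shifts and poles. Adding the Sylvester equation multiplies the optimal cost by at most $4/3$, while UADI can need twice the optimum. If each system occurs in at most $d$ Lyapunov and Sylvester equations, $4/3$ becomes $2d/(d+1)$. These three cost ratios are sharp. The upper bounds do not cover Riccati equations.

*Keywords:* ADI, Condenser capacity, Lower bound, Lyapunov equation, Pole placement, Sylvester equation

## 1. Problem Setting

Consider two linear time-invariant systems $G_i(s)=C_i(sI-A_i)^{-1}B_i+D_i$, $i=1,2$, where $B_1$ has $m$ columns and $C_2$ has $m$ rows. Associated with them are the equations

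$$
A_1P+PA_1^*+B_1B_1^*=0,\qquad A_2^*Q+QA_2+C_2^*C_2=0,\qquad A_1X+XA_2+B_1C_2=0. \tag{1}
$$

Invertible mass matrices can be absorbed into the other coefficients, so we omit them. UADI [1] solves (1), and up to fourteen related equations, with two shifted block solves per iteration.

Set $(F_1,H_1)=(A_1,B_1)$ and $(F_2,H_2)=(A_2^*,C_2^*)$. Then (1) reads

$$
F_iX_{ij}+X_{ij}F_j^*+H_iH_j^*=0, \tag{2}
$$

with $X_{11}=P$, $X_{22}=Q$, and $X_{12}=X_{21}^*=X$. The positive semidefinite matrix $\mathcal G=[X_{ij}]_{i,j=1}^2$ is the *joint Gramian*.

More generally, we allow $q$ pairs $(F_i,H_i)$ and write $i\sim j$ if $X_{ij}$ is requested. This relation is symmetric, and $i\sim i$ always holds. Let $d=\max_i\#\{j:j\sim i\}$. Problem (1) is the case $q=d=2$. The *error* of a method is the largest spectral-norm error among the requested matrices.

**Assumption 1.1.** Throughout, $F_i\in\mathbb C^{n_i\times n_i}$ is Hurwitz, $H_i\in\mathbb C^{n_i\times m}$, and arithmetic is exact.

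Worst-case costs are taken over the following class of problems.

**Assumption 1.2.** A constant $K\ge1$ and sets $\Omega_1,\dots,\Omega_q\subset\mathbb C_-$ are fixed, and:

1. Each $\Omega_i$ is symmetric about the real axis and is a finite union of compact convex sets, none of which is a single point.
2. $\Omega_i$ contains the spectrum of $F_i$, and $\|f(F_i)\|\le K\max_{\Omega_i}|f|$ for every rational $f$ without poles in $\Omega_i$.
3. $\|H_i\|\le1$. The dimensions $n_i$ are arbitrary.

Item 2 holds for normal matrices with spectrum in $\Omega_i$. With $K=1+\sqrt2$, it also holds whenever $\Omega_i$ contains the numerical range [2].

An algorithm is given the $H_i$ and accesses $F_i$ through *calls*. A call applies one of $F_i$, $F_i^*$, $(F_i+\sigma I)^{-1}$, $(F_i^*+\sigma I)^{-1}$ to one vector. The vector and the shift may be chosen adaptively and at random, and all other computation is free. Products must be counted, since otherwise $F_i$ could be read off. We compare three costs:

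- $N_{\rm opt}(\varepsilon)$ is the least number of calls with which some algorithm reaches error at most $\varepsilon$, with probability at least $1/2$, on every problem in the class.
- $N_{\rm lyap}(\varepsilon)$ is the same quantity when only the $X_{ii}$ are requested.
- $N_{\rm uadi}(\varepsilon)=2mk$, where $k$ is the least integer such that every problem (1) in the class admits shifts for which $k$ UADI iterations reach error at most $\varepsilon$.

These quantities address a tension reported in [1, Sections 3.9.3 and 4.2]. There, shifts that work well for $P$ and $Q$ make the Sylvester residual grow. Common shifts restore convergence but slow down both Lyapunov iterations. We show that common shifts are asymptotically the best choice for UADI in the worst case. We also determine how much of the slowdown another algorithm can avoid. Table 1 summarizes the outcome for (1). In it, $\Omega=\Omega_1\cup\Omega_2$, and $c(\cdot,\cdot)$ is the condenser capacity recalled in Section 2.3.

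**Table 1.** Worst-case costs under Assumption 1.2.

| Task and method | $\lim_{\varepsilon\to0} N(\varepsilon)/(m\log\frac1\varepsilon)$ | Supremum of the ratio to the first row |
|---|---|---|
| $P,Q$; best algorithm | $c(\Omega_1,\Omega_1)+c(\Omega_2,\Omega_2)$ | $1$ |
| $P,Q,X$; best algorithm | $c(\Omega_1,\Omega)+c(\Omega_2,\Omega)$ | $4/3$ |
| $P,Q,X$; UADI with the best shifts | $2c(\Omega,\Omega)$ | $2$ |

## 2. Literature Review

This section recalls the ADI iterations behind UADI and the approximation theory that we use. Table 2 collects the notation.

**Table 2.** Notation.

| Notation | Meaning |
|---|---|
| $\mathbb C_-$ | Open left half-plane |
| $\lambda_l(\cdot)$, $s_l(\cdot)$ | $l$th largest eigenvalue and singular value, zero beyond the dimension |
| $h(x,y)$ | $-1/(x+y)$ |
| $h(\xi,\sigma)$ | The Cauchy matrix $[h(\xi_a,\sigma_b)]$ of two lists |
| $h(x,\sigma)$, $h(\xi,y)$ | The corresponding row and column vectors |
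| $\Sigma_i$ | $\bigcup_{j\sim i}\Omega_j$ |
| $\omega$, $R$ | $\min\lvert\operatorname{Re}z\rvert$ and $\max\lvert z\rvert$ over $\bigcup_i\Omega_i$ |

### 2.1. CF-ADI, FADI, and UADI

Let $\sigma^{(i)},\sigma^{(j)}\in\mathbb C_-^k$ be the shift lists used with $F_i$ and $F_j$. Define

$$
p_i(z)=\prod_a\big(z+\sigma_a^{(i)}\big),\qquad p_i^\#(z)=\prod_a\big(z-\overline{\sigma_a^{(i)}}\big),\qquad u_{ij}=\frac{p_j^\#}{p_i}(F_i)\,H_i .
$$

The factored ADI (FADI) iterate $\tilde X_{ij}$ is characterized by its residual [3, 4]:

$$
F_i\tilde X_{ij}+\tilde X_{ij}F_j^*+H_iH_j^*=u_{ij}u_{ji}^*. \tag{3}
$$

We write $\rho_{ij}=\|u_{ij}u_{ji}^*\|$. The case $i=j$ is the Cholesky factor ADI (CF-ADI) iterate. UADI returns exactly $\tilde X_{11}$, $\tilde X_{22}$, and $\tilde X_{12}$, with $\sigma^{(1)}=\alpha$ and $\sigma^{(2)}=\bar\beta$ in the notation of [1].

### 2.2. Skeleton Approximation and Pole Placement

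Let $\xi,\sigma\in\mathbb C_-^k$ each have distinct entries, and put $r(z)=\prod_a(z-\xi_a)/(z+\sigma_a)$. Cauchy's determinant formula shows that $h(\xi,\sigma)$ is invertible and that

$$
e(x,y):=h(x,y)-h(x,\sigma)h(\xi,\sigma)^{-1}h(\xi,y)
=\frac{\det h\big((\xi,x),(\sigma,y)\big)}{\det h(\xi,\sigma)}
=h(x,y)\frac{r(x)}{r(-y)}; \tag{4}
$$

see [5, 6]. Define

$$
V_i=\big[\,h(F_i,\sigma^{(i)}_1)H_i\ \ \cdots\ \ h(F_i,\sigma^{(i)}_k)H_i\,\big],
$$

which costs $km$ calls. Take $\sigma=\sigma^{(i)}$ and $\xi=\overline{\sigma^{(j)}}$ in (4), and multiply by $-(x+y)$. Replace $x$ by left multiplication with $F_i$ and $y$ by right multiplication with $F_j^*$, and apply the result to $H_iH_j^*$. Comparison with (3) gives

$$
\tilde X_{ij}=V_i\Big(h\big(\overline{\sigma^{(j)}},\sigma^{(i)}\big)^{-1}\otimes I_m\Big)V_j^* . \tag{5}
$$

Wolf and Panzer [7] interpreted CF-ADI as interpolation with prescribed poles, and [1] extends this view to FADI. Zulfiqar [8] decouples the poles from the shifts for a Lyapunov equation. Beckermann [9] bounds the Galerkin residual of one Sylvester equation for arbitrary shifts and compares it with ADI. Batakci and Wilber [10] use shift lists of unequal length. To our knowledge, the least cost of solving the equations (1) together has not been determined.

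### 2.3. Zolotarev Numbers and Condenser Capacity

Let $\Omega',\Omega''$ be unions of sets from Assumption 1.2. The Zolotarev number is

$$
\mathcal Z_k=\inf_r\ \max_{\Omega'}|r|\big/\min_{-\Omega''}|r|,
$$

where $r$ ranges over the rational functions of degree at most $k$. Let $c=c(\Omega',\Omega'')$ be the capacity of the condenser with plates $\Omega'$ and $-\Omega''$. We use three classical facts [11, 12, 13]:

- **(C1)** $\mathcal Z_k^{1/k}\to e^{-1/c}$.
- **(C2)** $c$ is the minimum of $\mathcal D(u)=\frac1{2\pi}\int|\nabla u|^2$ over continuous $u:\mathbb C\to[0,1]$ with square-integrable weak gradient, $u=1$ on $\Omega'$, and $u=0$ on $-\Omega''$. The minimizer is unique, and it is harmonic off the plates.
- **(C3)** $1/c$ is the minimum of $\iint\log\frac1{|z-w|}\,d(\mu-\mu')(z)\,d(\mu-\mu')(w)$ over probability measures $\mu$ on $\Omega'$ and $\mu'$ on $-\Omega''$.

Let $\Delta_k$ be the maximum of $|\det h(\xi,\sigma)|$ over $\xi\in(\Omega')^k$ and $\sigma\in(\Omega'')^k$, with $\Delta_0=1$. Set $\delta_k=\delta_k(\Omega',\Omega'')=\Delta_{k+1}/\Delta_k$. The next lemma combines the maximal-volume principle [14] with the rank argument of [5, 15]. It is not new in substance.

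**Lemma 2.1.**

1. If $(\xi,\sigma)$ attains $\Delta_k$, then $|e|\le\delta_k$ on $\Omega'\times\Omega''$. Moreover, every entry of $h(x,\sigma)h(\xi,\sigma)^{-1}$ has modulus at most $1$ for $x\in\Omega'$.
2. If $(\xi,\sigma)$ attains $\Delta_{k+1}$, then $s_{k+1}(h(\xi,\sigma))\ge\delta_k/(k+1)$.
3. $\delta_k^{1/k}\to e^{-1/c(\Omega',\Omega'')}$.

*Proof.* Item 1 follows from (4) and Cramer's rule. In item 2, the cofactor formula bounds every entry of the inverse by $1/\delta_k$.

For item 3, item 1 and (4) give $\mathcal Z_k\le2R\delta_k$. Conversely, let $r$ be any rational function of degree at most $k$ with a finite Zolotarev ratio. The numerator of $1-r(x)/r(-y)$ is divisible by $x+y$, so the kernel $h(x,y)\,(1-r(x)/r(-y))$ has rank at most $k$. Hence the singular value in item 2 is at most $(k+1)\mathcal Z_k/(2\omega)$. Thus $\delta_k\le(k+1)^2\mathcal Z_k/(2\omega)$, and (C1) applies. ∎

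## 3. Main Work

We first bound the accuracy of UADI on an individual problem and show that common shifts lose little. We then prove a lower bound for every algorithm and match it by pole placement. The section ends with the resulting costs and their sharp ratios.

### 3.1. An Inertia Barrier for UADI

UADI builds two bases with $km$ columns each. One might therefore expect it to resolve up to $2km$ eigenvalues of the joint Gramian. It can resolve only half as many.

**Theorem 3.1.** Let $q=d=2$, and let $\sigma^{(1)},\sigma^{(2)}\in\mathbb C_-^k$ be arbitrary. Then the UADI approximation $\tilde{\mathcal G}=[\tilde X_{ij}]_{i,j=1}^2$ has at most $km$ positive eigenvalues. Consequently,

$$
\max_{i,j}\|X_{ij}-\tilde X_{ij}\|\ \ge\ \tfrac12\,\lambda_{km+1}(\mathcal G).
$$

*Proof.* See Appendix A. ∎

This theorem needs only Assumption 1.1. It applies to every self-generating shift strategy, and also to shifts chosen with knowledge of the solution.

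### 3.2. Merging Two Shift Lists

The next result justifies the common shifts recommended in [1] for each individual dissipative problem with $m=1$.

**Theorem 3.2.** Let $q=d=2$ and $F_i+F_i^*\le0$ for $i=1,2$. Let $\sigma^{(1)},\sigma^{(2)}\in\mathbb C_-^k$, and set $\nu=\|u_{12}\|\,\|u_{21}\|$. Then there is a list $\gamma\in\mathbb C_-^k$ such that UADI, run with $\gamma$ for both systems, has residual norms

$$
\rho_{11}'\le\rho_{11}+\nu,\qquad \rho_{22}'\le\rho_{22}+\nu,\qquad \rho'_{12}\le\sqrt{\rho'_{11}\rho'_{22}} .
$$

If $m=1$, then $\nu=\rho_{12}$, so the largest residual at most doubles.

*Proof.* See Appendix B, where $\gamma$ is obtained from one polynomial spectral factorization. ∎

### 3.3. A Lower Bound for Every Algorithm

For a general algorithm, the obstruction is the block row $Y_i=[X_{ij}]_{j\sim i}$. We hide a given problem in a larger space by setting

$$
F_j'=U_j(F_j\otimes I_M)U_j^*,\qquad H_j'=U_j(H_j\otimes e_1), \tag{6}
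$$

where the $U_j$ are independent Haar unitary matrices and $e_1$ is the first unit vector of $\mathbb C^M$. This operation preserves Assumption 1.2.

**Theorem 3.3.** Fix a problem (2), an index $i$, and $N\ge0$ such that $s:=s_{N+m+1}(Y_i)>0$. Consider the event that an algorithm, run on (6), makes at most $N$ calls to system $i$ and has error at most $s/(3\sqrt d)$. Its probability tends to zero as $M\to\infty$, uniformly over all algorithms.

*Proof.* See Appendix C. ∎

The proof adapts the rotation technique of matrix-vector query lower bounds [16, 17, 18]. A call may reveal two new directions, its input and its output. The proof shows that only one of them helps, which is what makes our constants exact.

### 3.4. Optimal Pole Placement

For the Sylvester equation, UADI places the poles of each reduced model at the shifts of the other system. We use one reduced model per system for all equations. Its poles lie in the spectral set of its own system, while its shifts cover all systems coupled to it.

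**Algorithm 1.**

1. For each $i$, choose $k_i$ distinct poles $\xi^{(i)}$ in $\Omega_i$ and $k_i$ distinct shifts $\sigma^{(i)}$ in $\mathbb C_-$.
2. Compute $V_i$ with $k_im$ shifted solves.
3. Set $Z_i=V_i\big(h(\xi^{(i)},\sigma^{(i)})^{-1}\otimes I_m\big)$.
4. For $i\sim j$, return $\hat X_{ij}=Z_i\big(h(\xi^{(i)},\overline{\xi^{(j)}})\otimes I_m\big)Z_j^*$.

The middle factor in Step 4 solves (2) for reduced models with poles $\xi^{(i)}$ and $\xi^{(j)}$. For $i=j$, this is the approximation of [8]. All small matrices depend only on the shifts and poles.

Let $\phi^{(i)}_a(x)$ be the entries of $h(x,\sigma^{(i)})h(\xi^{(i)},\sigma^{(i)})^{-1}$. Let $e^{(i)}$ be the remainder (4) for these lists, and define

$$
\Lambda_i=\sum_a\max_{\Omega_i}|\phi_a^{(i)}|,\qquad \eta_i=\max_{\Omega_i\times\Sigma_i}|e^{(i)}| .
$$

**Theorem 3.4.** Under Assumption 1.2, for all $i\sim j$,

$$
\|X_{ij}-\hat X_{ij}\|\le K^4\frac R\omega\,\eta_i+K^2\Lambda_i\,\eta_j .
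$$

If $(\xi^{(i)},\sigma^{(i)})$ attains $\Delta_{k_i}$ for the pair $(\Omega_i,\Sigma_i)$, then $\Lambda_i\le k_i$ and $\eta_i\le\delta_{k_i}(\Omega_i,\Sigma_i)$.

*Proof.* See Appendix D. ∎

### 3.5. Exact Worst-case Costs

Define

$$
c_{\rm lyap}=\sum_ic(\Omega_i,\Omega_i),\qquad c_{\rm opt}=\sum_ic(\Omega_i,\Sigma_i),\qquad c_{\rm uadi}=2c(\Omega,\Omega).
$$

The last quantity is used only for $q=d=2$, with $\Omega=\Omega_1\cup\Omega_2$.

**Theorem 3.5.** Under Assumption 1.2, the following hold as $\varepsilon\to0$.

1. $N_{\rm opt}(\varepsilon)=(c_{\rm opt}+o(1))\,m\log\frac1\varepsilon$, and Algorithm 1 attains this with shifts and poles that depend only on the sets $\Omega_i$ and on $\varepsilon$.
2. $N_{\rm lyap}(\varepsilon)=(c_{\rm lyap}+o(1))\,m\log\frac1\varepsilon$.
3. For $q=d=2$, $N_{\rm uadi}(\varepsilon)=(c_{\rm uadi}+o(1))\,m\log\frac1\varepsilon$, and common shifts attain this.

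In item 3, the worst-case error $\epsilon_k$ of $k$ UADI iterations with the best shifts satisfies, for every $k$,

$$
\frac{\delta_k(\Omega,\Omega)}{4(k+1)(k+2)}\ \le\ \epsilon_k\ \le\ K^4\frac R\omega\,\delta_k(\Omega,\Omega). \tag{7}
$$

The problems used for all lower bounds have normal coefficient matrices.

*Proof.* See Appendix E. ∎

**Remark 1.** If all $\Omega_i$ are real, Algorithm 1 with the lists of Theorem 3.4 is real for real data. The lower bounds then also hold for real symmetric matrices in real arithmetic. One takes the $U_j$ orthogonal in (6) and counts the real and imaginary parts of a complex solve as two calls. The proof in Appendix C is unchanged.

### 3.6. The Price of Sharing

**Theorem 3.6.** For all sets as in Assumption 1.2, the following hold.

1. $c_{\rm lyap}\le c_{\rm opt}\le\dfrac{2d}{d+1}\,c_{\rm lyap}$. For every $d$, the factor $2d/(d+1)$ is best possible, even for real intervals.
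2. For $q=d=2$, $c_{\rm opt}\le c_{\rm uadi}\le2c_{\rm lyap}\le2c_{\rm opt}$. Both $c_{\rm uadi}/c_{\rm opt}$ and $c_{\rm uadi}/c_{\rm lyap}$ can be arbitrarily close to $2$, even for real intervals.
3. For $q=d=2$, $c_{\rm uadi}=c_{\rm opt}$ if $\Omega_1=\Omega_2$. If the two sets are real and different, then $c_{\rm uadi}>c_{\rm opt}$.

*Proof.* See Appendix F for the inequalities and Section 4 for sharpness. ∎

Hence the leading term of the cost of UADI for (1) cannot be improved when the two spectral sets agree. Otherwise it can be improved by a factor of at most two. With the right poles, any number of Sylvester equations can be added for less than the leading cost of the Lyapunov equations themselves.

## 4. Analytical Examples

The two examples below are worked out in closed form. No numerical experiments are reported.

### 4.1. Clustered Spectra

Let $q=d$ and request all $X_{ij}$. Take the real centers $z_1=-1,\dots,z_d=-d$, and set $\Omega_i=[z_i-\tau,z_i+\tau]$ with $0<\tau\le1/4$. Write $L=\log(1/\tau)$.

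The function $((z-z_i)/(z+z_i))^k$ gives $\mathcal Z_k\le\tau^{2k}$ for the pair $(\Omega_i,\Omega_i)$. Hence $c_{\rm lyap}\le d/(2L)$.

In (C3), let $\mu$ be the arcsine measure of $\Omega_i$, and let $\mu'$ be the average of the arcsine measures of the $d$ intervals $-\Omega_j$. Each arcsine measure has energy $L+\log2$, and all mutual energies stay bounded as $\tau\to0$. Therefore

$$
\frac1{c(\Omega_i,\Sigma_i)}\le\Big(1+\frac1d\Big)L+O(1),
\qquad\text{so}\qquad
\liminf_{\tau\to0}\frac{c_{\rm opt}}{c_{\rm lyap}}\ge\frac{2d}{d+1}.
$$

This proves sharpness in Theorem 3.6(1). Together with the upper bound in that theorem, it also gives $c_{\rm opt}\sim d^2/((d+1)L)$.

One might try to evade Theorem 3.1 by stopping different equations at different iterations, or by giving each equation its own subset of the shared solves. In this example, neither helps.

**Proposition 4.1.** Let $m=1$ and $n>N$. Let $F_i$ be diagonal with the $n$ Chebyshev nodes of $\Omega_i$ as entries, and let $H_i=n^{-1/2}(1,\dots,1)^\top$. Assign lists of shifts in $\mathbb C_-$, of total length $N$, to the $d$ systems. Approximate each $X_{ij}$ by (3), using sublists of the shifts of systems $i$ and $j$ that may be chosen separately for each equation. Then

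$$
\max_{i,j}\rho_{ij}\ \ge\ \Big(\frac{\tau}{(8d+8)^d}\Big)^{2N/d^2},
$$

and the error is at least $1/(2d+2)$ times this bound.

*Proof.* See Appendix G. ∎

Solving every equation separately gains a factor $\tau^2$ for every $d^2$ solves: one per Lyapunov equation and two per Sylvester equation. To see this, use $z_j$ as the shift for $F_i$ and $z_i$ as the shift for $F_j$ in (3). Thus, to leading order as $\tau\to0$, sharing saves nothing if the solutions are extracted by ADI. Algorithm 1 is cheaper by the factor $(d+1)/2$.

The gap is already visible for $d=2$ and four solves. Use the shifts $(-1,-2)$ for both systems and the poles $\xi^{(i)}=(z_i-\tau,z_i+\tau)$. Then (4) gives $\eta_i=O(\tau^3)$. Each $\phi_a^{(i)}$ is a linear Lagrange polynomial times a bounded factor, so $\Lambda_i=O(1)$. Algorithm 1 therefore has error $O(\tau^3)$. On the problem of Proposition 4.1, every ADI scheme of the type considered there has error at least $(\tau/576)^2/6$ with four solves.

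### 4.2. Wide Adjacent Intervals

Let $\Omega_1=[-\kappa,-1]$ and $\Omega_2=[-\kappa^2,-\kappa]$, where $\kappa>1$. We use two facts from [15, Sections 3 and 4.2].

- For $0<a<b$, the condenser $([-b,-a],[a,b])$ has capacity $\mu(a/b)/\pi^2$. Here $\mu$ is the Grötzsch ring function, which satisfies $\mu(t)\ge\log(1/t)$.
- For $a<b<a'<b'$, the condenser $([a,b],[a',b'])$ has capacity at most $\log(16\chi)/\pi^2$, where $\chi=\frac{(a'-a)(b'-b)}{(a'-b)(b'-a)}$.

Both condensers $(\Omega_i,-\Omega)$ have $\chi=(\kappa^2+1)/(2\kappa)\le\kappa$. Hence

$$
c_{\rm opt}\le\frac{2\log(16\kappa)}{\pi^2},\qquad c_{\rm uadi}\ge\frac{4\log\kappa}{\pi^2}.
$$

Letting $\kappa\to\infty$ proves sharpness in Theorem 3.6(2).

In this example the Sylvester equation alone is cheap, since $(\Omega_1,-\Omega_2)$ has $\chi\le2$. For large $\kappa$, UADI with its best shifts therefore costs almost twice as much as three separate ADI runs.

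## 5. Conclusion

For the two Lyapunov equations and the Sylvester equation at the core of UADI, the accuracy of UADI is limited by the eigenvalues of the joint Gramian. The accuracy of a general algorithm is limited by the singular values of its block rows. Over classes with fixed spectral sets, both limits are attained up to subexponential factors, the first by common shifts and the second by a different pole placement. The Sylvester equation raises the optimal cost by at most one third, and UADI can exceed the optimum by a factor of up to two.

The lower bounds also apply to any longer list of equations that contains (1). We have not proved upper bounds for the Riccati or minimum-phase equations of [1]. We have also not addressed rounding errors or the efficient computation of the maximal-volume lists.

## Appendix A

By (3), the iterates depend continuously on the shifts. Having at most $km$ positive eigenvalues is a closed condition, so we may assume that each list has distinct entries.

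Set $\Gamma_{ij}=h(\overline{\sigma^{(i)}},\sigma^{(j)})$. Since $h(\bar x,y)=\int_0^\infty\overline{e^{xt}}e^{yt}\,dt$, the block matrix $[\Gamma_{ij}]$ is a Gram matrix and hence positive semidefinite. All four blocks are invertible Cauchy matrices, and $\Gamma_{21}=\Gamma_{12}^*$. By (5),

$$
\tilde{\mathcal G}=\begin{bmatrix}V_1&0\\0&V_2\end{bmatrix}(\mathcal M\otimes I_m)\begin{bmatrix}V_1&0\\0&V_2\end{bmatrix}^*,
\qquad
\mathcal M=\begin{bmatrix}\Gamma_{11}^{-1}&\Gamma_{21}^{-1}\\ \Gamma_{12}^{-1}&\Gamma_{22}^{-1}\end{bmatrix}.
$$

The leading block of $\mathcal M$ is positive definite. Its Schur complement is

$$
\Gamma_{22}^{-1}-\Gamma_{12}^{-1}\Gamma_{11}\Gamma_{21}^{-1}
=-\Gamma_{12}^{-1}\big(\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}\big)\Gamma_{12}^{-*}\le0,
$$

because the bracket is a Schur complement of $[\Gamma_{ij}]$. So $\mathcal M$ has exactly $k$ positive eigenvalues, and $\tilde{\mathcal G}$ has at most $km$. Weyl's inequality now gives

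$$
\lambda_{km+1}(\mathcal G)\le\|\mathcal G-\tilde{\mathcal G}\|\le2\max_{i,j}\|X_{ij}-\tilde X_{ij}\| .
$$

## Appendix B

If $u_{12}=0$, then $p_2^\#(F_1)H_1=0$, and $\gamma=\sigma^{(2)}$ works. If $u_{21}=0$, take $\gamma=\sigma^{(1)}$. Otherwise, define $t>0$ by $t^2=\|u_{21}\|/\|u_{12}\|$.

The function $|p_1|^2+t^2|p_2|^2$ is a positive polynomial of degree $2k$ on the imaginary axis. By spectral factorization, it equals $|g|^2$ there for some

$$
g(z)=\sqrt{1+t^2}\,\prod_a(z+\gamma_a),\qquad \gamma\in\mathbb C_-^k .
$$

Let $g^\#(z)=\sqrt{1+t^2}\prod_a(z-\bar\gamma_a)$. On the imaginary axis, $p_ip_i^\#=(-1)^k|p_i|^2$, and likewise for $g$. Hence $gg^\#=p_1p_1^\#+t^2p_2p_2^\#$ identically. With $f_1=p_1/g$ and $f_2=tp_2/g$, division by $g^2$ gives

$$
\frac{g^\#}{g}=f_1\Big(f_1\frac{p_1^\#}{p_1}+f_2\frac{t\,p_2^\#}{p_1}\Big)
=f_2\Big(f_1\frac{p_1^\#}{t\,p_2}+f_2\frac{p_2^\#}{p_2}\Big). \tag{8}
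$$

The row $[f_1\ f_2]$ is bounded and analytic in $\mathbb C_-$, and it has norm $1$ on the imaginary axis. The matrix-valued von Neumann inequality [19], applied to the contractive Cayley transform of $F_i$, yields $\|[f_1(F_i)\ f_2(F_i)]\|\le1$.

The new residual factors are $w_i=(g^\#/g)(F_i)H_i$. Apply the first form in (8) to $F_1$ and the second to $F_2$. This gives

$$
\|w_1\|^2\le\|u_{11}\|^2+t^2\|u_{12}\|^2=\rho_{11}+\nu,\qquad
\|w_2\|^2\le t^{-2}\|u_{21}\|^2+\|u_{22}\|^2=\nu+\rho_{22}.
$$

Finally, $\rho'_{ij}=\|w_iw_j^*\|\le\|w_i\|\,\|w_j\|$.

## Appendix C

Condition on the random seed of the algorithm and on all $U_j$ with $j\ne i$. Write $U=U_i$, $n=n_i$, and $\mathcal H_0=\mathbb C^n\otimes e_1$. Stop the algorithm, with output zero, if it attempts more than $N$ calls to system $i$. Add dummy calls if it makes fewer.

The exact block row for (6) has the form $Y(U)=U(Y_i\otimes e_1)W^*$, where $W$ has orthonormal columns. Call a run *successful* if its output for this block row is within $s/3$ of $Y(U)$. The row has at most $d$ blocks, so the event in the theorem implies success.

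**Step 1: exposing $U$.** Let $\mathcal S_t$ be spanned by the columns of $H_i'$ and by the inputs and outputs of the first $t$ calls to system $i$. We expose the restriction of $U^*$ to $\mathcal S_t$ as the algorithm runs. We maintain the property that, given everything exposed, $U$ is uniformly distributed among the unitary matrices with this restriction. At $t=0$ this holds, with $U^*H_i'=H_i\otimes e_1$.

At call $t$, let $v$ be the input and draw an independent standard Gaussian vector $g_t\in\mathbb C^n\otimes\mathbb C^M$. Suppose that $v\notin\mathcal S_{t-1}$, and normalize its component orthogonal to $\mathcal S_{t-1}$. The image of this unit vector under $U^*$ is uniform on the unit sphere of $(U^*\mathcal S_{t-1})^\perp$. We realize it as the normalized projection of $g_t$ onto that space. In all cases,

$$
U^*v\in U^*\mathcal S_{t-1}+\operatorname{span}\{g_t\}.
$$

The output is $Uy$, where $y=(T\otimes I_M)U^*v$ and the $n\times n$ matrix $T$ is determined by the call. The vector $y$ is already exposed, so exposing $Uy$ preserves the property.

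The *history* consists of all exposed data, including the $g_t$. It determines the output of the algorithm.

**Step 2: one useful direction per call.** View each $g_t$ as $n$ vectors in $\mathbb C^M$, and let $\mathcal R$ be the span of all $nN$ of them. The space $\mathcal N=\mathbb C^n\otimes\mathcal R$ contains every $g_t$ and is invariant under every $T\otimes I_M$. We claim that

$$
U^*\mathcal S_t\subset\mathcal U_t+\mathcal N\quad\text{for some }\mathcal U_t\subset\mathcal H_0\text{ with }\dim\mathcal U_t\le m+t .
$$

This is clear for $t=0$. For the induction step, write $U^*v=u+u'$ with $u\in\mathcal U_{t-1}$ and $u'\in\mathcal N$. It then suffices to add $(T\otimes I_M)u\in\mathcal H_0$ to $\mathcal U_{t-1}$.

Let $\zeta$ be the length of the projection of $e_1$ onto $\mathcal R$. Then $\mathbb E\,\zeta^2\le nN/M$, and the cosine of every angle between $\mathcal H_0$ and $\mathcal N$ is at most $\zeta$.

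Since $\dim\mathcal U_N\le N+m$, there is a unit vector $x=x_0\otimes e_1$, orthogonal to $\mathcal U_N$, with $\|x_0^*Y_i\|\ge s$. We choose it as a function of the history. For $u\in\mathcal U_N$ and $u'\in\mathcal N$,

$$
|x^*(u+u')|\le\zeta\|u'\|\le\frac{\zeta}{\sqrt{1-\zeta^2}}\,\|u+u'\| .
$$

Therefore the projection $\hat x$ of $x$ onto $(U^*\mathcal S_N)^\perp$ satisfies $\|\hat x-x\|\to0$ in probability.

**Step 3: two copies.** Given the history, draw $U$ and $U'$ independently from the conditional law, and set $w=U\hat x$. Then

$$
\|w^*Y(U)\|\ge s-\|\hat x-x\|\,\|Y_i\| .
$$

Given the history and $U'$, the vector $w$ is uniform on a sphere of radius at most $1$ in $\mathcal S_N^\perp$. Since $Y(U')$ has rank at most $n$,

$$
\mathbb E\,\|w^*Y(U')\|^2\le\frac{n\|Y_i\|^2}{nM-m-2N}.
$$

So $\|Y(U)-Y(U')\|>2s/3$ with probability tending to one. On this event, the common output cannot be successful for both copies. By Jensen's inequality,

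$$
\Pr(\text{success})^2\le\mathbb E\big[\Pr(\text{success}\mid\text{history})^2\big]=\Pr(\text{both copies succeed})\to0 .
$$

None of these estimates depends on the algorithm.

## Appendix D

Assumption 1.2 gives $\|e^{F_it}\|\le Ke^{-\omega t}$ for $t\ge0$. By the integral formula for the solution of (2), the error of any approximation is at most $K^2/(2\omega)$ times its residual norm.

The blocks of $Z_i$ are $\phi_a^{(i)}(F_i)H_i$. Introduce the intermediate matrix

$$
X^\circ=\sum_a\phi_a^{(i)}(F_i)\,H_iH_j^*\,h\big(F_j,\overline{\xi_a^{(i)}}\big)^* .
$$

This is (5) with the list $\overline{\xi^{(i)}}$ used for $F_j$. Let $r$ be the function in (4) for the lists $\xi^{(i)},\sigma^{(i)}$. By (3), (4), and the symmetry of $\Omega_j$, the residual of $X^\circ$ has norm at most

$$
K^2\max_{x\in\Omega_i}|r(x)|\ \max_{y\in\Omega_j}|r(-y)|^{-1}\le2RK^2\eta_i .
$$

Hence $\|X_{ij}-X^\circ\|\le K^4R\,\eta_i/\omega$.

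Next, Step 4 of Algorithm 1 and the definition of $e^{(j)}$ give

$$
X^\circ-\hat X_{ij}=\sum_a\phi_a^{(i)}(F_i)\,H_iH_j^*\,e^{(j)}\big(F_j,\overline{\xi_a^{(i)}}\big)^* .
$$

Since $\overline{\xi^{(i)}_a}\in\Omega_i\subset\Sigma_j$, this has norm at most $K^2\Lambda_i\eta_j$. The last assertion of the theorem is Lemma 2.1(1).

## Appendix E

**A family of problems.** Let $\mathcal P$ be a finite set of $n$ points that meets every $\Omega_j$. Define

$$
F_j=\operatorname{diag}(\mathcal P\cap\Omega_j)\otimes I_m,\qquad H_j=n^{-1/2}(1,\dots,1)^\top\otimes I_m .
$$

This problem satisfies Assumption 1.2, and

$$
X_{ij}=n^{-1}\big[h(x,\bar y)\big]_{x\in\mathcal P\cap\Omega_i,\ y\in\mathcal P\cap\Omega_j}\otimes I_m . \tag{9}
$$

Fix $\theta\in(0,1)$. In each case below, the asymptotic claim follows by letting $\theta\to1$.

**Items 1 and 2.** Write $c_i=c(\Omega_i,\Sigma_i)$. For the upper bound, take $k_i=\lceil\theta^{-1}c_i\log\frac1\varepsilon\rceil$. By Theorem 3.4 and Lemma 2.1(3), the error is at most $\varepsilon^{1/\theta+o(1)}$, which is below $\varepsilon$ for small $\varepsilon$.

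For the lower bound, take $k_i=\lfloor\theta c_i\log\frac1\varepsilon\rfloor$. Let $(\xi^{(i)},\sigma^{(i)})$ attain $\Delta_{k_i+1}$ for $(\Omega_i,\Sigma_i)$. Let $\mathcal P$ consist of the entries of all $\xi^{(i)}$ and all $\overline{\sigma^{(i)}}$, so that $n=O(\log\frac1\varepsilon)$. By (9), $Y_i$ contains $n^{-1}h(\xi^{(i)},\sigma^{(i)})\otimes I_m$ as a submatrix. Lemma 2.1 gives

$$
s_{(k_i+1)m}(Y_i)\ge\frac{\delta_{k_i}(\Omega_i,\Sigma_i)}{n(k_i+1)}=\varepsilon^{\theta+o(1)}>3\sqrt d\,\varepsilon
$$

for small $\varepsilon$.

Apply Theorem 3.3 to each $i$ with $N=k_im-1$. Choose $M$ so large that each of the $q$ probabilities is below $1/(2q)$. An algorithm with fewer than $m\sum_ik_i$ calls always makes fewer than $mk_i$ calls to some system $i$. It therefore reaches error $\varepsilon$ on (6) with probability below $1/2$. The same is then true for some fixed realization of (6).

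This proves item 1. Item 2 is the special case $d=1$.

**Item 3.** Write $\delta_k=\delta_k(\Omega,\Omega)$. Let $(\xi,\sigma)$ attain $\Delta_{k+1}$ for $(\Omega,\Omega)$. Let $\mathcal P$ consist of the entries of $\xi$ and $\bar\sigma$ and one point of each $\Omega_j$, so that $n\le2k+4$. By (9), $\mathcal G$ contains $n^{-1}h(\xi,\sigma)\otimes I_m$ as a submatrix. Hence

$$
\lambda_{km+1}(\mathcal G)\ge\frac{\delta_k}{(2k+4)(k+1)} .
$$

Theorem 3.1 gives the lower bound in (7).

For the upper bound, let $(\xi,\sigma)$ attain $\Delta_k$. The Cauchy–Schwarz inequality for Gram determinants gives

$$
|\det h(\xi,\sigma)|^2\le\det h(\xi,\bar\xi)\,\det h(\bar\sigma,\sigma).
$$

Both factors on the right are at most $\Delta_k$, so $(\bar\sigma,\sigma)$ also attains $\Delta_k$. For this pair, (4) at $y=\bar x$ and Lemma 2.1(1) give $|r(x)|^2\le2R\delta_k$ on $\Omega$.

Run UADI with $\sigma$ for both systems. By (3), all three residuals are at most $2RK^2\delta_k$. The first paragraph of Appendix D converts this into the upper bound in (7).

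By Lemma 2.1(3), both sides of (7) equal $e^{-k/c(\Omega,\Omega)+o(k)}$. This proves item 3.

## Appendix F

By (C2), capacity increases with the plates. This gives $c_{\rm lyap}\le c_{\rm opt}$ and $c_{\rm opt}\le c_{\rm uadi}$.

For the other bounds, we glue test functions along the imaginary axis, in the manner of Grötzsch's principle. Let $u_i$ be the minimizer in (C2) for $(\Omega_i,\Omega_i)$. On the closed left half-plane, set

$$
v_i(z)=\max\{u_i(z)-u_i(-\bar z),\,0\},\qquad w_i=\max_{j\sim i}v_j .
$$

Both functions take values in $[0,1]$ and vanish on the imaginary axis. Moreover, $v_i=1$ on $\Omega_i$ and $w_i=1$ on $\Sigma_i$. With integrals taken over $\mathbb C_-$,

$$
\mathcal D(v_i)\le2c(\Omega_i,\Omega_i),\qquad \mathcal D(w_i)\le2\sum_{j\sim i}c(\Omega_j,\Omega_j).
$$

The first bound follows from $|a-b|^2\le2|a|^2+2|b|^2$. The second holds because $\nabla w_i$ agrees almost everywhere with one of the $\nabla v_j$.

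For $\theta\in[0,1]$, define

$$
u(z)=\begin{cases}\theta+(1-\theta)\,v_i(z),&\operatorname{Re}z\le0,\\ \theta\,\big(1-w_i(-\bar z)\big),&\operatorname{Re}z\ge0.\end{cases}
$$

This function is admissible for $(\Omega_i,\Sigma_i)$, so

$$
c(\Omega_i,\Sigma_i)\le2(1-\theta)^2c(\Omega_i,\Omega_i)+2\theta^2\sum_{j\sim i}c(\Omega_j,\Omega_j).
$$

Sum over $i$, noting that each $j$ occurs in at most $d$ of the inner sums. The choice $\theta=1/(d+1)$ gives

$$
c_{\rm opt}\le2\big((1-\theta)^2+d\theta^2\big)c_{\rm lyap}=\frac{2d}{d+1}\,c_{\rm lyap}.
$$

For $q=d=2$, replace $v_i$ by $w_i$ in the definition of $u$ and take $\theta=1/2$. The resulting function is admissible for $(\Omega,\Omega)$. Hence $c(\Omega,\Omega)\le c_{\rm lyap}$, that is, $c_{\rm uadi}\le2c_{\rm lyap}$.

The first claim of item 3 is immediate. For the second, assume without loss of generality that $\Omega_1\ne\Omega$. The complement of the real plates $\Omega_1$ and $-\Omega$ is connected. By the maximum principle, the minimizer for $(\Omega_1,\Omega)$ is less than $1$ on $\Omega\setminus\Omega_1$. The minimizer for $(\Omega,\Omega)$ is thus a different function, and it is admissible for $(\Omega_1,\Omega)$. Uniqueness in (C2) gives $c(\Omega_1,\Omega)<c(\Omega,\Omega)$.

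## Appendix G

Let $\mu_i$ be the arcsine measure of $\Omega_i$. The Joukowski map gives, for all $z\in\mathbb C$,

$$
\int\log|x-z|\,d\mu_i(x)\ge\log\Big(\tfrac12\max\{\tau,|z-z_i|\}\Big).
$$

Let $p$ be a monic polynomial of degree at most $N<n$, with zeros $\zeta_a$. Gauss–Chebyshev quadrature is exact for $|p|^2$. Jensen's inequality then gives

$$
\|p(F_i)H_i\|=\Big(\int|p|^2\,d\mu_i\Big)^{1/2}\ge\prod_a\tfrac12\max\{\tau,|\zeta_a-z_i|\}. \tag{10}
$$

Also, $\|F_i+\sigma I\|\le|\sigma|+d+1$. Define

$$
w_j(\sigma)=\frac{\max\{\tau,|\sigma-z_j|\}}{2(|\sigma|+d+1)}\le1,
$$

and let $W_{ij}$ be the product of $w_j(\sigma)$ over all shifts $\sigma$ assigned to system $i$.

Since $m=1$, we have $\rho_{ij}=\|u_{ij}\|\,\|u_{ji}\|$. Bound the numerators of $u_{ij}$ and $u_{ji}$ from below by (10), and their denominators from above by $|\sigma|+d+1$ per shift. Each shift $\sigma$ used for system $i$ contributes $w_j(\sigma)$, and each shift used for system $j$ contributes $w_i(\sigma)$. Including the unused shifts only lowers the bound. Therefore

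$$
\rho_{ij}\ge W_{ij}W_{ji}.
$$

Put $t=\max\{\tau,|\sigma-z_j|\}$. Then $|\sigma|\le t+d$, so $w_j(\sigma)\ge\min\{1,t\}/(4d+4)$. For each $\sigma$, we have $t\ge1/2$ for all but at most one $j$. Hence

$$
\prod_jw_j(\sigma)\ge\frac{\tau}{(8d+8)^d}.
$$

Multiplying over all $d^2$ ordered pairs $(i,j)$, with $\rho_{ji}=\rho_{ij}$, yields

$$
\Big(\max_{i,j}\rho_{ij}\Big)^{d^2}\ge\prod_{i,j}W_{ij}^2\ge\Big(\frac{\tau}{(8d+8)^d}\Big)^{2N}.
$$

Finally, $\|F_i\|\le d+1$, so each residual is at most $2d+2$ times the corresponding error.

## References

[1] U. Zulfiqar, Z.-Y. Huang, Q.-Y. Song, Z.-Y. Gao, A unified low-rank ADI framework with shared linear solves for simultaneously solving multiple Lyapunov, Sylvester, and Riccati equations, arXiv:2512.04676 (2025).

[2] M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl. 38 (2017).

[3] P. Benner, P. Kürschner, J. Saak, A reformulated low-rank ADI iteration with explicit residual factors, Proc. Appl. Math. Mech. 13 (2013).

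[4] P. Benner, P. Kürschner, Computing real low-rank solutions of Sylvester equations by the factored ADI method, Comput. Math. Appl. 67 (2014).

[5] I. V. Oseledets, Lower bounds for separable approximations of the Hilbert kernel, Sb. Math. 198 (2007).

[6] V. Druskin, L. Knizhnerman, V. Simoncini, Analysis of the rational Krylov subspace and ADI methods for solving the Lyapunov equation, SIAM J. Numer. Anal. 49 (2011).

[7] T. Wolf, H. K. F. Panzer, The ADI iteration for Lyapunov equations implicitly performs $\mathcal H_2$ pseudo-optimal model order reduction, Int. J. Control 89 (2016).

[8] U. Zulfiqar, A new low-rank Cholesky-factor ADI algorithm allowing shifts anywhere in the complex plane with applications to data-driven model reduction, arXiv:2607.21969 (2026).

[9] B. Beckermann, An error analysis for rational Galerkin projection applied to the Sylvester equation, SIAM J. Numer. Anal. 49 (2011).

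[10] L. Batakci, H. Wilber, A fast iterative solver for lopsided Sylvester matrix equations, arXiv:2611.25245 (2026).

[11] A. A. Gonchar, Zolotarev problems connected with rational functions, Math. USSR-Sb. 7 (1969).

[12] T. Bagby, The modulus of a plane condenser, J. Math. Mech. 17 (1967).

[13] E. B. Saff, V. Totik, Logarithmic Potentials with External Fields, Springer, 1997, Chapter VIII.

[14] S. A. Goreinov, E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, Contemp. Math. 280 (2001).

[15] B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017).

[16] A. S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992).

[17] M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, Proc. STOC (2018).

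[18] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, Proc. FOCS (2023).

[19] B. Sz.-Nagy, C. Foias, Harmonic Analysis of Operators on Hilbert Space, North-Holland, 1970.
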